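# Two Programs, one Edge at a Time – A Short Proof that Pearl Identifiers Distinguish Program Structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rückschloß and Weitkämper attach a Datalog program, the Pearl identifier, to every structure of a probabilistic logic program. They show that faithfully indistinguishable structures have equivalent identifiers. Their proof classifies the subgraphs of all ground graphs and invokes the criterion of Verma and Pearl. We give a self-contained proof from two short lemmas. Once the clauses of an identifier are grouped by their heads, only single edges need to be understood and no subgraph has to be lifted. The same proof also applies to program structures that induce the same distributions.

**Keywords:** Probabilistic Logic Programming; Pearl Identifier; Faithful Indistinguishability; Markov Equivalence; Datalog

## 1 Introduction

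A probabilistic logic program learned from observations is only one possible causal explanation of the data. To exclude a rival explanation, one wants to show that the two sets of clauses induce different distributions as their probabilities vary.

**Example 1** *A database records which sensors watch which machines. Faults and alarms may occur spontaneously. According to the program structure $\mathbf P_1$, faults also cause alarms:*

```
faulty(M) : _.
alarm(S) : _.
alarm(S) : _ :- faulty(M), watches(S,M).
```

*The rival $\mathbf P_2$ exchanges cause and effect in the last clause. If one sensor watches two machines, its alarm is a common effect of their faults under $\mathbf P_1$ and a common cause under $\mathbf P_2$.*

Rückschloß and Weitkämper [RW] detect such differences with the Pearl identifier. Their main result [RW, Theorem 5] says that faithfully indistinguishable program structures have identifiers with the same answers. The only proof we know of is theirs. It places a "meta ground graph" between a generic graph and the ground graph, and transfers subgraphs among the three (Proposition 4, Corollary 1 and Lemma 1 there). This gives a grounding theorem and a lifting theorem (Theorems 3 and 4 there), which are then combined with the criterion of Verma and Pearl [VP90].

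We observe that the possible clause heads of an identifier depend only on the language. Two identifiers can therefore be compared at the same head under the same variable interpretation. There, the disjunction of the clause bodies is a fixed Boolean combination of statements about single edges. This removes the meta ground graph, the graph morphisms and both classification theorems. The remaining probabilistic fact is proved directly from the defining equations, so our proof imports no result.

Several ingredients are well known. Grouping clauses by their heads is familiar from Clark's completion [Cl78], and a Prolog definition of the ground edge relation appears in [RW23]. Our Lemma 2 is essentially the necessity half of the Verma–Pearl criterion. We prove it by the classical parent-set argument behind the PC algorithm [SGS00, RSZ06]. In related work, Lee and Honavar [LH16] characterize Markov equivalence of relational causal models, and Wurm, Rückschloß and Weitkämper [WRW26] study when a program's distribution determines its causal order.

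## 2 Preliminaries

We begin with directed acyclic graphs. Two nodes are **adjacent** if an edge joins them. A **collider** is a subgraph $A\to C\leftarrow B$ on three distinct nodes. It is **unshielded** if $A$ and $B$ are not adjacent.

Let $A\ne B$ be nodes outside a set of nodes $\mathbf Z$. An undirected path between them is **d-connecting** given $\mathbf Z$ if the middle node of each collider on the path lies in $\mathbf Z$ or has a descendant there, while all other inner nodes lie outside $\mathbf Z$. The distribution of a Bayesian network is **faithful** to its graph if no such path exists whenever $A$ and $B$ are independent given $\mathbf Z$.

Next, we recall the programs of [RW]. Fix a finite multisorted relational language with constants and equality, in which different constants denote different individuals. Its predicates are divided into **external**, **internal** and **random** ones. Literals without a random predicate are called **logical**.

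**Definition 1 (Program Structure)** *A **generalized random clause** is an expression*

$$RC=(R:\_\leftarrow R_1,\dots,R_m,L_1,\dots,L_k).$$

*Its **effect** $R$ is a random atom, its **causes** $R_i$ are random literals, and its **condition** $\operatorname{cond}(RC)$ is the conjunction of the logical literals $L_i$. The arguments of $R,R_1,\dots,R_m$ are pairwise distinct variables.*

*A **program structure** $\mathbf P=(\mathbf R,\mathbf I,\mathbf C)$ consists of finitely many generalized random clauses $\mathbf R$, a stratified Datalog program $\mathbf I$ defining the internal predicates from the external ones, and finitely many constraints $\mathbf C$ of the form $\bot\leftarrow L_1,\dots,L_k$ with logical $L_i$.*

**Remark 1** *Requiring distinct variables as arguments is a normal form, since repetitions and constants can be expressed by equalities in the condition. In [RW], repetitions are excluded in Definition 3, and constants are excluded tacitly in the proof of Theorem 4. Example 3 in the appendix shows that the main theorem needs this convention on constants.*

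Let $\mathcal E$ be a finite structure for the external predicates and the constants, and let $\mathcal E^{\mathbf I}$ be the result of applying $\mathbf I$ to it. We call $\mathcal E$ an **external database** for $\mathbf P$ if $\mathcal E^{\mathbf I}$ satisfies $\mathbf C$. The **ground variables** are the random atoms with arguments in $\mathcal E$.

For a cause $C$ of $RC$, write $|C|$ for its underlying atom. Let $\varphi_{RC,C}$ be $\operatorname{cond}(RC)$ with all variables outside $C$ and $\operatorname{effect}(RC)$ existentially quantified.

**Definition 2 (Ground Graph & Grounding)** *The **ground graph** $\operatorname{Graph}_{\mathcal E}(\mathbf P)$ has the ground variables as nodes. It has the edge $|C|^\kappa\to\operatorname{effect}(RC)^\kappa$ whenever $C$ is a cause of $RC\in\mathbf R$ and $\kappa$ interprets the variables of these two atoms so that $(\mathcal E^{\mathbf I},\kappa)\models\varphi_{RC,C}$.*

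*The **grounding** of $\mathbf P$ with parameters $\pi:\mathbf R\to[0,1]$ has, for each ground variable $B$, the equation*

$$B:=\bigvee_{(RC,\kappa)}\Big(u(RC,\kappa)\wedge\bigwedge_{C\text{ cause of }RC}C^\kappa\Big).$$

*Here $RC$ ranges over $\mathbf R$, and $\kappa$ ranges over the interpretations of its variables with $\operatorname{effect}(RC)^\kappa=B$ and $(\mathcal E^{\mathbf I},\kappa)\models\operatorname{cond}(RC)$. The **error terms** $u(RC,\kappa)$ are mutually independent Boolean random variables, true with probability $\pi(RC)$.*

Thus each ground variable is a function of its parents and its own error terms, and no error term belongs to two equations. If the ground graph is acyclic, the equations determine a distribution on the ground variables. We say that $\mathbf P$ **induces** the distributions obtained in this way as $\pi$ varies. We keep the standing Assumptions 1–3 of [RW]:

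**Assumption 1** *On each of its external databases, every program structure under consideration has an acyclic ground graph and induces some distribution faithful to that graph.*

## 3 Main Results

We compare program structures in two ways. The first is that of [RW, Definition 7].

**Definition 3 (Faithful Indistinguishability & Equivalence)** *Let $\mathbf P_1$ and $\mathbf P_2$ have the same external databases. They are **faithfully indistinguishable** if, on each external database $\mathcal E$, every distribution induced by $\mathbf P_1$ and faithful to $\operatorname{Graph}_{\mathcal E}(\mathbf P_1)$ is also induced by $\mathbf P_2$ and faithful to $\operatorname{Graph}_{\mathcal E}(\mathbf P_2)$. They are **equivalent** if they induce the same distributions on each external database.*

To state the theorem we need Definitions 8, 10 and 11 of [RW]. For each sort $\mathfrak s$ fix $n\cdot k(\mathfrak s)$ variables, where $k(\mathfrak s)$ is the largest number of arguments of sort $\mathfrak s$ in a random predicate. Let $\mathcal R_n$ be the set of random atoms built from constants and these variables, with no variable repeated. This set depends only on the language. Call atoms **disjoint** if no two of them share a variable.

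**Definition 4 (Generic Dependence Graph)** *The multigraph $n\text{-Graph}(\mathbf P)$ has node set $\mathcal R_n$. It has one edge $E$ from $|C|^\theta$ to $\operatorname{effect}(RC)^\theta$ for each $RC\in\mathbf R$, each cause $C$ of $RC$, and each substitution $\theta$ on the variables of these two atoms that turns them into disjoint nodes. We set $\operatorname{p\_cond}(E):=\varphi_{RC,C}^\theta$, renaming bound variables where necessary.*

For a list of nodes, let $\delta(\dots)$ be the conjunction of the formulas $\bigvee_i\neg(t_i\doteq t_i')$ over all pairs of distinct nodes $r(\bar t),r(\bar t')$ in the list with the same predicate. This formula says that distinct nodes are interpreted as distinct ground variables.

**Definition 5 (Pearl Identifier)** *The **Pearl identifier** $\operatorname{ID}(\mathbf P)$ extends $\mathbf I\cup\mathbf C$ as follows. Each edge $E$ from $R$ to $S$ in $2\text{-Graph}(\mathbf P)$ contributes*

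$$adjacent(R,S)\leftarrow\delta(R,S),\operatorname{p\_cond}(E),\qquad adjacent(S,R)\leftarrow\delta(R,S),\operatorname{p\_cond}(E).$$

*Each collider $R\xrightarrow{E}T\xleftarrow{F}S$ on disjoint nodes of $3\text{-Graph}(\mathbf P)$ contributes*

$$immorality(R,T,S)\leftarrow\delta(R,T,S),\operatorname{p\_cond}(E),\operatorname{p\_cond}(F),\neg\operatorname{p\_cond}(E_1),\dots,\neg\operatorname{p\_cond}(E_l),$$

*where $E_1,\dots,E_l$ are all the edges between $R$ and $S$, in either direction.*

These bodies are first-order formulas, which auxiliary predicates turn into stratified Datalog. Neither $adjacent$ nor $immorality$ occurs in a body. Hence their answers on $\mathcal E$ are the atoms $H^\iota$ such that $(\mathcal E^{\mathbf I},\iota)$ satisfies the body of some clause with head $H$.

For disjoint $R,S\in\mathcal R_n$ we collect all parallel edges in one formula, which is false if there are none:

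$$\operatorname{edge}(R,S):=\bigvee_{E\text{ from }R\text{ to }S\text{ in }n\text{-Graph}(\mathbf P)}\operatorname{p\_cond}(E).$$

The following lemma is all we need to know about the generic dependence graph.

**Lemma 1 (One Edge)** *Let $R,S\in\mathcal R_n$ be disjoint and let $\iota$ interpret their variables in an external database $\mathcal E$. Then $(\mathcal E^{\mathbf I},\iota)\models\operatorname{edge}(R,S)$ if and only if $R^\iota\to S^\iota$ is an edge of $\operatorname{Graph}_{\mathcal E}(\mathbf P)$.*

The second lemma is all we need to know about distributions.

**Lemma 2** *Let $\mathcal E$ be an external database for $\mathbf P_1$ and $\mathbf P_2$, with ground graphs $G_1$ and $G_2$. Suppose that for each $j\in\{1,2\}$ some distribution induced by both structures is faithful to $G_j$. Then $G_1$ and $G_2$ have the same adjacencies and the same unshielded colliders.*

Together they give the theorem. The case of faithful indistinguishability is [RW, Theorem 5].

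**Theorem 1** *Let $\mathbf P_1$ and $\mathbf P_2$ be faithfully indistinguishable or equivalent. Then $\operatorname{ID}(\mathbf P_1)$ and $\operatorname{ID}(\mathbf P_2)$ agree on the query $\bot$ for every input. On every external database they also agree on the queries $adjacent(X_1,X_2)$ and $immorality(X_1,X_2,X_3)$.*

As in [RW], the last two queries are compared on the inputs that satisfy the constraints.

**Example 2** *In Example 1, consider the head $immorality(faulty(M_1),alarm(S_1),faulty(M_2))$. Its only body in $\operatorname{ID}(\mathbf P_1)$ is*

$$\neg(M_1\doteq M_2)\wedge watches(S_1,M_1)\wedge watches(S_1,M_2).$$

*In $\operatorname{ID}(\mathbf P_2)$ no clause has this head, as $\operatorname{edge}(faulty(M_1),alarm(S_1))$ is the empty disjunction.*

## 4 Conclusion

Comparing Pearl identifiers head by head reduces the theorem of Rückschloß and Weitkämper to one substitution and one conditional independence. Faithfulness is used only for paths with one or two edges. Their classification of subgraphs of arbitrary size is not needed for the theorem, and we do not reprove it.

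Since Theorem 1 also covers equivalence, different answers refute directly that two structures induce the same distributions, which is the question that motivates [RW]. Assumption 1 remains a hypothesis, as it is there.

## Proof Appendix

*Proof of Lemma 1.* We compare the two sides for each clause $RC$ and each cause $C$ of $RC$. Write $|C|=r(\bar X)$ and $\operatorname{effect}(RC)=s(\bar Y)$. The pair $(RC,C)$ contributes to neither side unless $R$ and $S$ have the predicates $r$ and $s$, so assume they do.

The variables $\bar X,\bar Y$ are pairwise distinct. Hence exactly one substitution $\theta$ on them sends $r(\bar X),s(\bar Y)$ to $R,S$, and $\iota\circ\theta$ is the only interpretation that sends these atoms to $R^\iota,S^\iota$. The pair therefore contributes the single disjunct $\varphi_{RC,C}^\theta$ to $\operatorname{edge}(R,S)$. It yields the ground edge $R^\iota\to S^\iota$ exactly if $\iota\circ\theta$ satisfies $\varphi_{RC,C}$, that is, exactly if $\iota$ satisfies this disjunct. □

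*Proof of Lemma 2.* Let $\{i,j\}=\{1,2\}$, and take a grounding of $\mathbf P_i$ whose distribution is faithful to $G_j$. Let $A\ne B$ be non-adjacent in $G_i$. By acyclicity we may name them so that $B$ is not an ancestor of $A$ in $G_i$. Let $\mathbf Z$ be the set of parents of $B$ in $G_i$, and let $U$ be the vector of error terms of $B$. Note that $A,B\notin\mathbf Z$.

Every ground variable is a function of its own error terms and those of its ancestors. As $B$ is not an ancestor of any node in $\{A\}\cup\mathbf Z$, the vector $U$ is independent of $(A,\mathbf Z)$. Since $B$ is a function of $(\mathbf Z,U)$, it follows that $A$ and $B$ are independent given $\mathbf Z$. By faithfulness,

$$\text{no path between $A$ and $B$ in $G_j$ is d-connecting given $\mathbf Z$.}\tag{$*$}$$

A single edge is always d-connecting, so $A$ and $B$ are non-adjacent in $G_j$. This holds for both choices of $i$, so the adjacencies agree.

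Now suppose in addition that $A\to C\leftarrow B$ lies in $G_i$. Then $C\notin\mathbf Z$ by acyclicity, and $A-C-B$ is a path in $G_j$ because the adjacencies agree. By $(*)$ this path must be a collider in $G_j$, and we have seen that it is unshielded. Again this holds for both choices of $i$. □

*Proof of Theorem 1.* An identifier derives $\bot$ exactly on the inputs that are not external databases. These are the same for both structures.

Let $\mathcal E$ be an external database. The hypothesis of Lemma 2 follows from Definition 3: apply Assumption 1 to $\mathbf P_1$ in the faithfully indistinguishable case, and to both structures in the equivalent case.

Every $adjacent$ or $immorality$ head in either identifier has the form $adjacent(R,S)$ with disjoint $R,S\in\mathcal R_2$, or $immorality(R,T,S)$ with distinct disjoint $R,T,S\in\mathcal R_3$. Fix any expression $H$ of one of these forms and an interpretation $\iota$ of its variables. It suffices to show that whether $\iota$ satisfies the body of some clause with head $H$ in $\operatorname{ID}(\mathbf P_i)$ does not depend on $i$.

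The clauses with head $H$ differ only in the choice of the edge $E$, or of the two edges $E$ and $F$. By distributivity and De Morgan's law, the disjunction of their bodies is therefore equivalent to

$$\delta(R,S)\wedge\big(\operatorname{edge}(R,S)\vee\operatorname{edge}(S,R)\big)\tag{1}$$

or, respectively,

$$\delta(R,T,S)\wedge\operatorname{edge}(R,T)\wedge\operatorname{edge}(S,T)\wedge\neg\operatorname{edge}(R,S)\wedge\neg\operatorname{edge}(S,R).\tag{2}$$

This includes the case where no clause has head $H$. By Lemma 1, formula (1) holds under $\iota$ exactly if $R^\iota$ and $S^\iota$ are adjacent in $G_i$. Formula (2) holds exactly if $R^\iota\to T^\iota\leftarrow S^\iota$ is an unshielded collider of $G_i$. By Lemma 2, neither statement depends on $i$. □

Finally, we justify Remark 1. The proofs above do not use this example.

**Example 3** *Suppose Definition 5 were applied to the following program without first moving the constant $c$ into the condition:*

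```
a(X) : _.
b(Y) : _.
b(Y) : _ :- a(c).
d(Z) : _ :- a(X), b(Y).
false :- X \= c.
```

*Its normal form replaces the third clause by `b(Y) : _ :- a(X), X = c`. For both versions the only external database is $\{c\}$. They have the same groundings, and their common ground graph is an acyclic triangle. In particular, they are faithfully indistinguishable.*

*Assumption 1 holds as well. With all parameters equal to $1/2$, the values $000,010,100,110,111$ of $(a(c),b(c),d(c))$ have probabilities $\frac4{16},\frac4{16},\frac2{16},\frac3{16},\frac3{16}$. Any two of these variables are dependent, both unconditionally and given the third.*

*The identifier of the normal form derives no immorality, by (2). In the displayed version, however, no generic edge shields $a(S_1)\to d(S_3)\leftarrow b(S_2)$, because $a(S_1)$ is not an instance of $a(c)$. Its identifier would thus derive $immorality(a(c),d(c),b(c))$.*
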